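# The Generalized Cutting Plane Method without Equicontinuity, with an Application to Sparse Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized cutting plane method minimizes a $c$-subdifferentiable function on a compact metric space by accumulating minorants built from a coupling $c$. Rakotomandimby, Chancelier, De Lara and Le Franc proved convergence under a local equicontinuity property, which forces the objective function to be continuous. We improve their theorem in two ways. First, for lower semicontinuous couplings, we bound the limiting optimality gap by a number attached to the selected subgradients. For continuous couplings, this number is exactly the worst gap over all continuous terms added to the objective. Its vanishing is thus necessary and sufficient for convergence under all such terms, and it allows discontinuous objectives. Second, for finite dimensional one-sided linear couplings with convex image, we prove convergence with no condition on the subgradients, provided that ties are broken lexicographically. In particular, with this tie-breaking, Kelley's method needs no bound on the slopes. Finally, we show that the Capra-cutting plane method for the $\ell_0$ pseudonorm can fail in $\mathbb R^3$ whatever the subgradient selector, and we give a variant that converges on every compact subset of the unit sphere.

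**Keywords** cutting plane method; generalized convexity; dual selector; unbounded subgradients; $\ell_0$ pseudonorm

## 1 Introduction

A cutting plane method replaces the objective function by the maximum of finitely many minorants, called cuts. It minimizes this model, then adds a cut that is exact at the minimizer. Cuts are affine in convex analysis. In generalized convexity, they are produced by a coupling $c$ and by $c$-subgradients.

The classical convergence proofs require that cuts do not fall too fast around the points where they are built. Kelley [9] assumes bounded slopes, and Geoffrion [7] bounded multipliers. Pallaschke and Rolewicz [12, Theorem 9.1.1] and Rubinov [16, Propositions 9.2, 9.3] impose uniform conditions on nonlinear cuts. General frameworks are due to Eaves and Zangwill [6] and to Horst and Tuy [8, Chapter II]. The latter ask, along convergent subsequences, that a cut take asymptotically the same value at its own point and at the limit point.

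The closest work is that of Rakotomandimby, Chancelier, De Lara and Le Franc [14]. Their Theorem 2 requires equicontinuity only locally, and only for selected subgradients. However, this still forces the objective function to be continuous on the constraint set [14, Proposition 3]. To minimize the $\ell_0$ pseudonorm, they therefore discard the feasible points that have small nonzero entries.

**Contributions.** In Theorem 2, we replace equicontinuity by a strictly weaker property, *local tightness*, under which every cluster point is optimal. For continuous couplings, we compute the worst limiting gap over all continuous terms added to the objective, and we deduce that local tightness is also necessary for convergence under all such terms. The sufficiency part is a short refinement of the classical argument; the main point is the converse. In the convex case, local tightness is the analogue of an axiom for Bregman functions [2, 3]. Pauwels [13] showed that, for a continuous Legendre function on a convex body, this axiom holds only when the body is a polytope.

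In Theorem 5, we show by a different argument that no property of this kind is needed for finite dimensional one-sided linear couplings, under a convexity assumption and a tie-breaking rule. We have not found this result in the literature, even for Kelley's method. For that method, Proposition 8 determines the convex sets on which the rule is superfluous. Propositions 10 and 11 deal with $\ell_0$ without discarding any feasible point.

**Notations and basic definitions.** We write $[\![i,j]\!]=\{i,\dots,j\}$, and $B(x,\eta)$ for a closed ball. Lower semicontinuous is abbreviated as lsc. The convex hull, affine hull and relative interior are denoted by conv, aff and ri.

**Notions in generalized convexity.** Let $(X,d)$ be a nonempty compact metric space and $\mathcal Y$ a nonempty set. Let $c\colon X\times\mathcal Y\to\mathbb R$ be a coupling and $h\colon X\to\mathbb R$ a function. For $(x,y)\in X\times \mathcal Y$, we set
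$$\phi_{x,y}=h(x)+c(\cdot,y)-c(x,y).$$
The *$c$-subdifferential* is $\partial_ch(x)=\{y\in\mathcal Y:\phi_{x,y}\le h\text{ on }X\}$, and $\phi_{x,y}$ is a *cut at $x$* when $y\in\partial_c h(x)$. In [14], $c$ and $h$ are defined on a space containing $X$. Restricting them to $X$ can only enlarge the subdifferentials, so that setting is covered.

Following [14], a *dual selector* is a set-valued mapping $Y$ with $\emptyset\ne Y(x)\subset\partial_ch(x)$ for all $x\in X$. The assumption of [14, Theorem 2] reads
$$\forall\varepsilon>0,\ \forall x\in X,\ \exists\eta>0,\quad |c(x',y)-c(x,y)|\le\varepsilon\quad\forall x'\in B(x,\eta),\ \forall y\in Y(B(x,\eta)).\tag{1}$$

**Outline.** Sect. 2 contains the two convergence theorems and discusses their sharpness. Sect. 3 is devoted to sparse minimization. Appendix A gathers a Helly-type lemma and a comparison table.

## 2 Generalized cutting plane method without equicontinuity

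In §2.1, we give the convergence criterion for general couplings. In §2.2, we treat one-sided linear couplings. In §2.3, we examine the roles of ties and of the dimension.

Throughout this section, we assume that $c(\cdot,y)$ is lsc for every $y\in\mathcal Y$, and that $Y$ is a dual selector. Then $h$ is lsc, being the supremum of its cuts. Given an lsc function $f\colon X\to\mathbb R$, we consider the problem
$$v^*=\min_{x\in X}\big(f(x)+h(x)\big).$$
A *run* starts from any $x^0\in X$. It consists of points $x^i\in X$ and subgradients $y^i\in Y(x^i)$ such that, with $\phi^j=\phi_{x^j,y^j}$,
$$g^i=\max_{j<i}\phi^j,\qquad x^i\in\operatorname*{arg\,min}_X\,(f+g^i),\qquad z^i=f(x^i)+g^i(x^i),\qquad\forall i\ge1.\tag{2}$$
For $f=0$, this is the method of [14]. For general $f$, it is the same method applied to the objective $f+h$ and the coupling $f(x)+c(x,y)$.

Runs exist by compactness and lower semicontinuity. As $g^i\le g^{i+1}\le h$, the sequence $\{z^i\}$ is nondecreasing, with a limit $\bar z\le v^*$.

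### 2.1 Convergence theorem for locally tight dual selectors

We measure how well the cuts built near a point estimate $h$ at this point.

**Definition 1** *For $x\in X$, we set*
$$h_Y(x)=\sup_{\eta>0}\ \inf\big\{\phi_{x',y'}(x): x'\in B(x,\eta),\ y'\in Y(x')\big\}\in[-\infty,h(x)].$$
*The* defect *of $Y$ is $\Delta(Y)=\sup_X(h-h_Y)\in[0,+\infty]$. We say that $Y$ is* locally tight *if $\Delta(Y)=0$, that is, if*
$$x^j\to x\ \text{ and }\ y^j\in Y(x^j)\quad\Longrightarrow\quad\phi_{x^j,y^j}(x)\to h(x).$$

**Theorem 2**

*(a) For every lsc $f$, every run and every cluster point $x$ of $\{x^i\}$, we have*
$$v^*\le f(x)+h(x)\le\bar z+\Delta(Y).$$
*In particular, if $Y$ is locally tight, then $z^i\uparrow v^*$ and every cluster point is optimal.*

*(b) Suppose that $c(\cdot,y)$ is continuous for every $y$. Then*
$$\sup\big\{v^*-\bar z:\ f\text{ continuous, any run}\big\}=\Delta(Y).\tag{3}$$
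*Moreover, the following statements are equivalent:*

- *$Y$ is locally tight;*
- *for every continuous $f$, every run satisfies $z^i\uparrow v^*$;*
- *for every continuous $f$, every run has an optimal cluster point.*

**Proof.** First, we prove (a). By (2), we have $f(x^i)+\phi^j(x^i)\le\bar z$ for $j<i$. We let $i$ go to infinity along a subsequence of iterates converging to $x$. Lower semicontinuity gives
$$f(x)+\phi^j(x)\le\bar z,\qquad\forall j\ge0.\tag{4}$$
Letting $j$ go to infinity along the same subsequence, we get $f(x)+h_Y(x)\le\bar z$. This proves (a).

Second, we turn to (b), which follows from (a) when $\Delta(Y)=0$. Otherwise, we fix $x$ with $h_Y(x)<h(x)$, and real numbers $t>h_Y(x)$ and $\delta>0$ with $t+2\delta<h(x)$. We build a sequence converging to $x$, and then two functions $f$ for which this sequence is a run.

We choose $r>0$ such that $h>h(x)-\delta$ on $B(x,r)$, and $M>0$ such that $Mr+\min_Xh\ge h(x)$. The continuous function $f_1=Md(\cdot,x)-\delta$ satisfies
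$$f_1+h\ge h(x)-2\delta\quad\text{on }X.\tag{5}$$
Let $\varepsilon_i=2^{-i}\delta$. We choose recursively $x^i\in B(x,r)$ and $y^i\in Y(x^i)$ such that
$$\phi^i(x)\le t,\qquad Md(x^i,x)\le\varepsilon_{i+1},\qquad|g^k(x^i)-g^k(x)|\le\varepsilon_k/4\quad\forall k\in[\![1,i]\!].\tag{6}$$
This is possible because $t>h_Y(x)$, and because $g^1,\dots,g^i$ are continuous and depend only on earlier choices.

For $i\ge1$, let $\zeta^i=g^i(x^i)-\varepsilon_i$. The sequence $\{g^i(x)\}$ is nondecreasing and bounded above by $t$. By (6), we get that $\zeta^i\le t$ and that $\{\zeta^i\}$ converges. We define
$$f_0=\sup_{i\ge1}\,(\zeta^i-g^i).$$
For $i\ge N$, we have $\zeta^i-g^i\le\zeta^N-g^N+\sup_{k\ge N}(\zeta^k-\zeta^N)$. Hence $f_0$ is the uniform limit of the functions $\max_{i\le N}(\zeta^i-g^i)$, so it is finite and continuous.

Third, we check that $f_0(x^m)=-\varepsilon_m$ for every $m\ge1$. Consider the term $\zeta^i-g^i(x^m)$.

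- For $i=m$, it equals $-\varepsilon_m$.
- For $i<m$, it is at most $\varepsilon_i/2-\varepsilon_i\le-\varepsilon_m$, by (6).
- For $i>m$, we have $g^i(x^m)=h(x^m)>t+\delta$, so it is less than $-\delta\le-\varepsilon_m$.

We also have $f_1(x^m)\le\varepsilon_{m+1}-\delta\le-\varepsilon_m$. Thus, both for $f=f_0$ and for $f=\max(f_0,f_1)$, we get $f+g^m\ge\zeta^m$ on $X$, with equality at $x^m$. In both cases, our sequence is a run, with $z^m=\zeta^m$ and $\bar z\le t$.

Lastly, we conclude. For $f=\max(f_0,f_1)$, inequality (5) gives $v^*-\bar z\ge h(x)-2\delta-t>0$. Letting $\delta\downarrow0$ and $t\downarrow h_Y(x)$, then taking the supremum over $x$, we obtain (3). This also gives the equivalence of the first two statements.

For $f=f_0$, the run converges to $x$, and $f_0(x)=0$ by continuity. As $g^i(x^0)=h(x^0)$ for all $i\ge1$, we have
$$(f_0+h)(x^0)=\sup_i\zeta^i\le t<(f_0+h)(x).$$
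So the only cluster point is not optimal, and the third statement fails. □

**Remark 3** Theorem 2 contains [14, Theorem 2]. Indeed, (1) gives $\phi_{x',y'}(x)\ge h(x')-\varepsilon$ for $x'\in B(x,\eta)$ and $y'\in Y(x')$. As $h$ is lsc, $Y$ is locally tight. The converse is false, since Proposition 10(a) gives a locally tight selector for a discontinuous function.

Property (1) is preserved when one continuous function $f$ is added to both $h$ and $c$. By Theorem 2(b), for continuous couplings, any convergence condition with this invariance implies local tightness.

### 2.2 Convergence theorem for one-sided linear couplings and arbitrary subgradients

To go beyond local tightness, we need an assumption that is not invariant in the sense of Remark 3. We use convexity, together with a rule for choosing among the minimizers in (2). A coupling is *one-sided linear* [4] if $c(x,y)=\langle\theta(x)\mid y\rangle$ for some mapping $\theta$.

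**Definition 4** *A* convex order *is a total order $\preceq$ on $\mathbb R^n$ such that $\{w:w\preceq v\}$ is convex for every $v$. Given $\theta\colon X\to\mathbb R^n$, a run* breaks ties by $\preceq$ *if $\theta(x^i)\preceq\theta(u)$ for all $i\ge1$ and all $u\in\arg\min_X(f+g^i)$.*

The lexicographic order is convex. Every nonempty compact set has a least element for it, so such runs exist when $\theta$ is continuous. A run whose minimizers are unique breaks ties by any order.

**Theorem 5** *Let $\mathcal Y=\mathbb R^n$ and $c(x,y)=\langle\theta(x)\mid y\rangle$, where $\theta\colon X\to\mathbb R^n$ is continuous. Let $f\colon X\to\mathbb R$ be lsc, and suppose that*
$$\big\{(\theta(x),r):x\in X,\ r\ge f(x)\big\}\ \text{ is convex.}\tag{7}$$
*Let $Y$ be any dual selector. Consider a run that breaks ties by a convex order, or whose sequence $\{z^i\}$ is not eventually constant. Then*
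$$\liminf_{i\to\infty}\big(f(x^i)+h(x^i)-z^i\big)=0.\tag{8}$$
*Consequently, $z^i\uparrow v^*$, and a subsequence of $\{x^i\}$ converges to an optimal solution.*

For $f=0$, assumption (7) says that $\theta(X)$ is convex. Kelley's method is the case where $X\subset\mathbb R^n$ is convex and $\theta$ is the identity.

The objective may be discontinuous. An example is $h(s,v)=s^2/v$ on $\{s^2\le v\le1\}$, with $h(0,0)=0$. The defect may also be infinite, as for $h=0$ on a disc with $Y=\partial_ch$.

The proof rests on the following lemma. It says that, if each point of a bounded sequence is cut off by a fixed amount, then a finite mixture of these points survives all the cuts.

**Lemma 6** *Let $\{w^i\}_{i\ge0}$ be a bounded sequence in $\mathbb R^q$, let $\{\psi^j\}_{j\ge0}$ be affine functions, and let $\varepsilon>0$. Suppose that, for every $i$,*
$$\psi^i(w^i)\ge\varepsilon,\qquad\psi^j(w^i)\le0\quad\forall j<i,\qquad\sup_j\psi^j(w^i)<+\infty.$$
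*Then there exists $p\in\operatorname{conv}\{w^i:i\ge0\}$ such that $\psi^j(p)\le0$ for all $j$.*

**Proof.** The affine sets $\operatorname{aff}\{w^i:i\ge m\}$ are nested, so they all equal some $A$ for $m\ge N$. For $m\ge N$, let $\Omega_m=\operatorname{ri}\operatorname{conv}\{w^i:i\ge m\}$. This set is nonempty, open in $A$, and contained in $\Omega=\Omega_N$. Its points satisfy $\psi^j\le0$ for all $j<m$. Hence every finite subsystem of the inequalities $\psi^j\le0$ has a solution in $\Omega$.

Next, we show that each $p\in\Omega$ violates only finitely many of these inequalities. Some ball $B(p,\rho)\cap A$, with $\rho>0$, lies in the convex hull of finitely many points $w^i$. So there is $M>0$ such that $\psi^j\le M$ on this ball for all $j$. If $\psi^j(p)>0$, it follows that $\psi^j$ is $(M/\rho)$-Lipschitz on $A$.

Suppose that this occurs for infinitely many indices. As the sequence is bounded, two of them, say $N\le j<i$, satisfy $\|w^j-w^i\|<\varepsilon\rho/M$. We get $\varepsilon\le\psi^j(w^j)-\psi^j(w^i)<\varepsilon$, a contradiction.

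We conclude by applying Lemma 12 to the relatively open convex cone $\{t(p,1):t>0,\ p\in\Omega\}$ and to the linear forms that homogenize the functions $\psi^j$. □

We can now prove Theorem 5.

**Proof.** We have $f(x^i)+h(x^i)-z^i=h(x^i)-g^i(x^i)\ge0$. Suppose that (8) fails, so that $h(x^i)-g^i(x^i)\ge\varepsilon>0$ for all $i\ge N$, for some $N\ge1$.

First, we apply Lemma 6. We write $\phi^j=a^j\circ\theta$ with $a^j$ affine, and we set
$$w^i=\big(\theta(x^i),g^i(x^i)\big),\qquad\psi^j(v,r)=a^j(v)-r.$$
The points $w^i$ are bounded, because $\min_Xg^1\le g^i(x^i)\le v^*-\min_Xf$. The number $\psi^j(w^i)=\phi^j(x^i)-g^i(x^i)$ is at least $\varepsilon$ for $j=i\ge N$, and is nonpositive for $j<i$. For all $j$, it is at most $h(x^i)-g^i(x^i)$.

Lemma 6, applied to the indices $i,j\ge N$, provides a finite convex combination $p=\sum_{i\in I}\lambda_iw^i$, with $\min I\ge N$ and all $\lambda_i>0$, such that $\psi^j(p)\le0$ for $j\ge N$. This inequality also holds for $j<N$, since it then holds at each $w^i$, $i\in I$.

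Second, by (7), there exists $u\in X$ such that
$$\theta(u)=\sum_{i\in I}\lambda_i\theta(x^i),\qquad f(u)\le\sum_{i\in I}\lambda_if(x^i).$$
The inequalities $\psi^j(p)\le0$ read $\phi^j(u)\le\sum_{i\in I}\lambda_ig^i(x^i)$. Therefore
$$z^k\le f(u)+g^k(u)\le\sum_{i\in I}\lambda_iz^i\le\bar z,\qquad\forall k\ge1.\tag{9}$$
Letting $k\to\infty$, we get $z^i=\bar z$ for all $i\in I$. So $\{z^i\}$ is eventually constant. By assumption, the run then breaks ties by a convex order $\preceq$.

Third, let $m=\max I$. By (9), $u$ minimizes $f+g^m$, so $\theta(x^m)\preceq\theta(u)$. For $i\in I$, the point $x^m$ minimizes $f+g^i$, because $f(x^m)+g^i(x^m)\le z^m=z^i$. Hence $\theta(x^i)\preceq\theta(x^m)$ for all $i\in I$, and convexity of the order gives $\theta(u)\preceq\theta(x^m)$.

Thus $\theta(u)=\theta(x^m)$, and every cut takes the same value at $u$ and at $x^m$. It follows that
$$f(u)+g^{m+1}(u)\ge f(u)+\phi^m(x^m)\ge f(u)+g^m(u)+\varepsilon=\bar z+\varepsilon,$$
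which contradicts (9). This proves (8).

Lastly, by (8) and compactness, some subsequence converges to a point $x$, with $(f+h)(x^i)\to\bar z$ along it. As $f+h$ is lsc, we get $v^*\le(f+h)(x)\le\bar z\le v^*$. □

**Remark 7** The proof works, with $\varepsilon/2$ in place of $\varepsilon$, for any minorants $\phi^j$ of an lsc function $h$ that are affine in $\theta$ and satisfy $h(x^j)-\phi^j(x^j)\to0$. Every finite lsc convex function on a compact convex subset of $\mathbb R^n$ admits such approximate cuts. So, with them and with lexicographic tie-breaking, Kelley's method converges for all these functions.

### 2.3 Sharpness of the assumptions

We first determine when Kelley's method may break ties arbitrarily. Recall that subgradients are taken relative to $X$.

**Proposition 8** *Let $X\subset\mathbb R^n$ be nonempty, compact and convex, let $c$ be the scalar product, and let $f=0$. The following statements are equivalent:*

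- *for every $h$ that is subdifferentiable on $X$, every dual selector and every run, $z^i\uparrow\min_Xh$;*
- *$X$ is a polytope, or $\dim X\le2$.*

**Proof.** First, suppose that the iterates eventually stay in a polytope $P\subset X$. The argument is close to that of [13, Proposition 2]. The function $h$ is convex, so it is bounded above on $P$ by some $K$. Let $x^j\to x$ along a subsequence.

As $P$ is a polytope, there is $r>0$ such that $x+r(x'-x)/\|x'-x\|\in P$ for all $x'\in P\setminus\{x\}$. So, along the subsequence, $x^j=(1-\tau_j)x+\tau_ju^j$ with $u^j\in P$ and $0\le\tau_j\to0$. By (4), for large $j$,
$$h(x^j)=(1-\tau_j)\phi^j(x)+\tau_j\phi^j(u^j)\le(1-\tau_j)\bar z+\tau_jK.$$
Hence $\min_Xh\le\bar z$. This settles the case where $X$ is a polytope.

Second, suppose that $\dim X\le2$ and $\bar z<\min_Xh$. By Theorem 5, we have $z^i=\bar z$ from some index $N$ on. The iterates then stay in the compact convex set $P=\arg\min_Xg^N$. If $\dim P=2$, then one of the cuts $\phi^0,\dots,\phi^{N-1}$ equals $\bar z$ on all of $X$. This is impossible, as $\phi^j(x^j)=h(x^j)>\bar z$. So $P$ is a point or a segment, and the first step gives a contradiction.

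Third, suppose that $X$ is not a polytope and that $\dim X\ge3$. Working in $\operatorname{aff}X$, we may assume that $X$ has interior points. By a theorem of Klee [10], a convex body is a polytope if all its two-dimensional sections through an interior point are polygons. So there is a hyperplane $H=\{a=0\}$, with $a$ affine, that meets the interior of $X$ and such that $P=X\cap H$ is not a polytope.

Exposed points are dense among extreme points [15, Theorem 18.6], so $P$ has infinitely many of them. We choose distinct exposed points $x^j$ of $P$, for $j\ge2$, converging to a point that differs from all of them.

A hyperplane of $H$ that exposes $x^j$ in $P$ misses the interior of $X$. By [15, Theorem 11.2], it extends to a hyperplane of the whole space that misses this interior. We thus get an affine function $\phi^j\le0$ on $X$, whose only zero in $P$ is $x^j$. As $x^j$ is not in the closure of $\{x^i:i>j\}$, we can scale $\phi^j$ so that $\phi^j(x^i)\le-1$ for all $i>j$.

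Finally, we take $x^0\in\arg\max_Xa$ and $x^1\in\arg\min_Xa$, and we set $\phi^k=a/a(x^k)-1$ for $k=0,1$. Each $\phi^j$, $j\ge0$, is a cut of $h=0$ at $x^j$. The point $x^1$ minimizes $g^1$, and $g^2\ge-1$ on $X$, with equality on $P$. So we have a run for $Y=\partial_ch$, with $z^i=-1<\min_Xh$ for all $i\ge2$. □

Finite dimension cannot be dropped from Theorem 5 either.

**Example 9** Let $X=[0,1]^{\mathbb N}$ with the product topology, paired with finitely supported sequences. Let $h=0$ and $f(x)=\sum_{j\ge0}2^{-j-3}(1-x_j)^2$, so that $v^*=0$. Let $x^i$ consist of $i$ zeros followed by ones, and take the cut $\phi^i(x)=x_i-1$.

With $W_i=\sum_{j<i}2^{-j-3}<1/4$ and $\mu=\max_{j<i}x_j$, we have
$$f(x)+g^i(x)\ge W_i(1-\mu)^2+\mu-1\ge W_i-1+\mu/2.$$
So $x^i$ is the unique minimizer of $f+g^i$, and $z^i=W_i-1<-3/4$.

Proposition 10(b) below shows that assumption (7) cannot be dropped.

## 3 Capra-cutting plane method for sparse minimization on arbitrary compact sets

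Let $S$ be the Euclidean unit sphere of $\mathbb R^n$, and let $\ell_0(x)$ be the number of nonzero entries of $x$. We take $h=\ell_0$ on a nonempty compact set $X\subset S$. In §3.1, we study the method of [14] when no feasible point is discarded. In §3.2, we give a variant that converges for every such $X$.

The Capra coupling [5] is $(x,y)\mapsto\langle x\mid y\rangle/\|x\|$ for $x\ne0$, and it vanishes for $x=0$. On $S$, it is the scalar product. For $x\in S$, let $x_-$ be the smallest modulus of a nonzero entry, and let
$$\lambda(x)=\frac{1+\sqrt{1-x_-^2}}{x_-^2}=\frac1{1-\sqrt{1-x_-^2}}\in\big[x_-^{-2},\,2x_-^{-2}\big].$$
We use two facts about the Capra-subgradients of $\ell_0\colon\mathbb R^n\to\mathbb R$, taken from [11, Theorem 3.1] and [14, proof of Proposition 8].

- The subgradient of least norm at $x\in S$ is $D(x)=\lambda(x)x$.
- If moreover $\ell_0(x)=n$, every subgradient at $x$ has the form $\lambda x$ with $\lambda\ge\lambda(x)$.

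The cut given by $D(x)$ is
$$\kappa_x(u)=\ell_0(x)-\lambda(x)\big(1-\langle x\mid u\rangle\big)=\ell_0(x)-\tfrac12\lambda(x)\|u-x\|^2\le\ell_0(u),\qquad\forall u\in S.\tag{10}$$

### 3.1 Convergence in the plane and failure in dimension three

**Proposition 10**

*(a) If $n=2$, the selector $D$ is locally tight on every nonempty compact set $X\subset S$.*

*(b) Let $n=3$ and $f=0$. For every single-valued selector of Capra-subgradients of $\ell_0\colon\mathbb R^3\to\mathbb R$ on $S$, there are a connected compact set $X\subset S$ and a point $x^0\in X$ with the following property. We have $\min_X\ell_0=1$, but every run from $x^0$ satisfies $\bar z<0$ and has no optimal cluster point.*

**Proof.** First, let $n=2$. If $\ell_0(x)=2$, then $x'\mapsto\kappa_{x'}(x)$ is continuous at $x$. If $\ell_0(x)=1$ and $x'\neq x$ is close to $x$, then $\langle x'\mid x\rangle=\sqrt{1-(x'_-)^2}$, so that $\kappa_{x'}(x)=1$. This proves (a).

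Second, let $x^0=(1,1,1)/\sqrt3$. The selected subgradient at $x^0$ is $\lambda_0x^0$, with $\lambda_0\ge3+\sqrt6$. We fix $0<T<\lambda_0^{-1/2}$ and we set
$$u(t)=\frac{(1-t,\,-1-t,\,t^2)}{N(t)},\qquad N(t)=\sqrt{2+2t^2+t^4},$$
$$X=\{u\in S:\langle x^0\mid u\rangle\ge0\}\cup u([0,T]).$$
This set is compact and connected, and it contains $(1,0,0)$. The first cut is $\phi^0=3-\lambda_0+\lambda_0\langle x^0\mid\cdot\rangle$. So the set $U=\{u\in X:\phi^0(u)<3-\lambda_0\}$ equals $u(]0,T])$, and $\phi^0(u(0))=3-\lambda_0$.

For $t\in\,]0,T]$, the point $u(t)$ has full support, and $\lambda(u(t))\ge N(t)^2/t^4$. Moreover,
$$1-\langle u(t)\mid u(0)\rangle=\frac{N(t)^2-2}{N(t)\big(N(t)+\sqrt2\big)}\ge\frac{t^2}{N(t)^2}.$$
Hence, at $u(0)$, every selected cut built at a point of $U$ has value at most $3-T^{-2}<3-\lambda_0$.

Lastly, suppose that $x^1,\dots,x^{i-1}\in U$, which is vacuous for $i=1$. Then $g^i=\phi^0$ near $u(0)$, and $u(0)$ is a limit of points of $U$. Thus $\phi^0(x^i)\le z^i<3-\lambda_0$, so $x^i\in U$. By induction, $\bar z\le3-\lambda_0<0$, and all cluster points lie in $u([0,T])$, where $\ell_0\ge2$. □

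### 3.2 Converging algorithm with truncated Capra cuts

The failure above comes from small entries, which make the cuts too steep. We therefore also cut at the points obtained by deleting these entries.

For $x\in S$, let $|x|_{(1)}\ge\dots\ge|x|_{(n)}$ be the moduli of its entries. Let $T_kx\in S$ be obtained by keeping $k$ entries of largest modulus (ties being broken by index), setting the others to zero, and normalizing. We define
$$K_x=\max_{k\in[\![1,n]\!]}\kappa_{T_kx}.$$
The points $T_kx$ need not belong to $X$, since (10) holds on all of $S$. We have $K_x\le\ell_0$ on $S$, and $K_x(x)=\ell_0(x)$ because $T_nx=x$.

Thus, for the coupling $\hat c(u,x)=K_x(u)$ on $X\times X$, which is continuous in $u$, the mapping $\hat Y(x)=\{x\}$ is a dual selector. Its cut at $x$ is $K_x$. Each iteration adds at most $n$ explicit Capra cuts, and there is no parameter to tune.

**Proposition 11** *Let $X\subset S$ be any nonempty compact set, and consider the runs of $\hat Y$.*

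*(a) For every lsc $f\colon X\to\mathbb R$, we have $z^i\uparrow\min_X(f+\ell_0)$, and every cluster point is optimal.*

*(b) Let $f=0$, $s=\min_X\ell_0$ and $\delta=\min_{x\in X}|x|_{(s)}$. Then $\delta>0$ and*
$$\lceil z^i\rceil=s,\qquad\forall i\ge\big(1+12\,n^{3/2}/\delta\big)^n.$$
*Moreover, for all large $i$, the support of $T_sx^i$ is the support of an optimal solution.*

**Proof.** First, let $x^j\to x$ in $X$, and let $k=\ell_0(x)$. For large $j$, the point $T_kx^j$ has the same support as $x$, and $T_kx^j\to x$. So $\lambda(T_kx^j)$ stays bounded, and (10) gives $\kappa_{T_kx^j}(x)\to k$. Hence $\hat Y$ is locally tight, and (a) follows from Theorem 2(a).

Second, $\delta>0$ because $x\mapsto|x|_{(s)}$ is continuous and positive on $X$. Let $\rho=\delta/(6n^{3/2})$. We claim that
$$x\in X,\quad u\in S,\quad\|u-x\|\le\rho\quad\Longrightarrow\quad K_x(u)>s-1.\tag{11}$$
For $l\in[\![1,n-s+1]\!]$, let $b_l=|x|_{(s-1+l)}^2$. We choose an index $m$ that maximizes $m^4b_m$, and we set $v=T_{s-1+m}x$. We have $mb_m\ge b_1/m^3\ge36\rho^2$. In particular $b_m>0$, so $\ell_0(v)=s-1+m$ and $v_-^2\ge b_m$.

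The squares of the deleted entries sum to
$$\sigma=\sum_{l>m}b_l\le m^4b_m\sum_{l>m}l^{-4}\le mb_m/3,$$
and $\|x-v\|^2=2(1-\sqrt{1-\sigma})\le2\sigma$. Therefore
$$\|u-v\|\le\big(1/6+\sqrt{2/3}\big)\sqrt{mb_m}<\sqrt{mb_m}.$$
By (10), we get $\kappa_v(u)\ge s-1+m-\|u-v\|^2/b_m>s-1$. This proves (11).

Third, suppose that $z^i\le s-1$. Then $K_{x^j}(x^k)\le z^k\le s-1$ for $j<k\le i$. By (11), the points $x^0,\dots,x^i$ are at mutual distances greater than $\rho$. Comparing volumes of balls gives $i+1\le(1+2/\rho)^n$. As $z^i\le s$ always holds, the bound in (b) follows.

Lastly, suppose that the statement on supports fails along a subsequence. By (a), a further subsequence converges to an optimal solution $x$. As $\ell_0(x)=s$, the points $T_sx^i$ eventually have the support of $x$ along it, a contradiction. □

## 4 Conclusion

For continuous couplings, local tightness is the exact condition for the generalized cutting plane method to converge under all continuous added terms. For lsc couplings, we have proved only that it is sufficient.

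For finite dimensional one-sided linear couplings satisfying (7), a convex tie-breaking rule replaces every assumption on the subgradients. That result requires exact minimization in (2) and gives no rate.

For $\ell_0$, truncated cuts converge on every compact subset of the sphere. The subproblems remain nonconvex, so the bound in Proposition 11 concerns their number and not their cost.

## A Appendix

### A.1 A Helly-type lemma

The proof below is an induction along a recession direction, a technique used in the Helly-type theorems of Rockafellar [15, §21]; see also [1]. Here the cone is relatively open, and assumption (i) compensates for the lack of closedness.

**Lemma 12** *Let $C$ be a nonempty relatively open convex cone in a finite dimensional real vector space $E$, and let $\{a_j\}_{j\in J}$ be a countable family of linear forms. Suppose that*

*(i) each $p\in C$ satisfies $a_j(p)\le0$ for all but finitely many $j$;*

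*(ii) every finite subsystem of the inequalities $a_j\le0$ has a solution in $C$.*

*Then the whole system has a solution in $C$.*

**Proof.** We use induction on $\dim E$. The result is clear if $J$ is finite. It is also clear if $0\in C$, which covers the case $\dim E=0$.

Otherwise, we enumerate $J$ and fix a norm on $E$. By (ii), for each $m$, there is a unit vector $p^m\in C$ that satisfies the first $m$ inequalities. Let $e$ be a cluster point of $\{p^m\}$. Then $e$ is a unit vector in the closure of $C$, and $a_j(e)\le0$ for all $j$.

Let $J_0=\{j\in J:a_j(e)=0\}$, and let $\pi\colon E\to E/\mathbb Re$ be the quotient map. The cone $\pi(C)$ is convex and relatively open [15, Theorem 6.6]. The forms $a_j$, $j\in J_0$, factor through $\pi$, and they satisfy (i) and (ii) on $\pi(C)$. By induction, there exists $p\in C$ with $a_j(p)\le0$ for all $j\in J_0$.

For $t\ge0$, the point $p+te$ belongs to $C$ by [15, Theorem 6.1], and it satisfies every inequality that $p$ satisfies. By (i), only finitely many inequalities remain. Their indices are not in $J_0$, so $a_j(e)<0$ for each of them. They all hold at $p+te$ for $t$ large enough. □

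### A.2 Summary table of assumptions

| Result | Cuts | Condition on the cuts | Discontinuous objective |
|---|---|---|---|
| [9] | affine | bounded slopes | no |
| [12, Theorem 9.1.1] | continuous | equicontinuity of all base functions | no |
| [14, Theorem 2] | lsc | local equicontinuity (1) | no |
| Theorem 2 | lsc | local tightness | allowed |
| Theorem 5, under (7) and convex tie-breaking | affine in $\theta(x)\in\mathbb R^n$ | none | allowed |

Table 1: Assumptions under which the cutting plane method converges on a compact set
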